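# On the Local Maxima of von Neumann Graph Entropy: Density Threshold and Escape Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy-driven network design adds edges to a simple graph in order to raise its von Neumann graph entropy. A badly chosen edge is known to lower the entropy. We ask whether every choice can fail. We call a non-complete graph a *trap* if no single new edge raises its entropy.

We show that traps exist and first appear at average degree of order $\sqrt n$. Every trap on $n$ nodes has average degree at least $(1-o(1))\sqrt{n/2}$, and for infinitely many $n$ there is a regular trap of degree $(1+o(1))\sqrt{2n}$. The entropy of these traps cannot be raised with fewer than $\Omega(\sqrt n)$ new edges.

We then determine the worst-case cost of leaving a trap. As $n\to\infty$, at most $(2-2\ln 2+o(1))\min\{d,n/2\}$ new edges are needed for a trap of average degree $d$. Balanced complete bipartite graphs show that the constant is optimal.

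## I. Introduction

The von Neumann graph entropy is the Shannon entropy of the Laplacian spectrum, scaled to sum to one [1]. Liu, Fu, Wang, and Zhou [2] showed that in unweighted graphs it differs by at most $\log_2e$ bits from the structural information, which is the entropy of the normalized degree sequence. They applied this to the problem MaxEntropy: add at most $k$ edges to a graph so as to maximize its von Neumann graph entropy.

### A. Motivations

The algorithm of [2] adds edges one at a time and returns the best intermediate graph, since its objective can fall along the way. Indeed, the structural information is already maximal on every regular graph.

The exact entropy might be expected to behave better. Its only global maximum is the complete graph [1], [3], so every other graph can be improved by adding enough edges. It also rises steadily in the community obfuscation experiments of [2]. This suggests the first research question.

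**RQ1:** *Does every non-complete graph have a missing edge whose addition raises the von Neumann graph entropy? If not, how sparse can an exception be?*

There is an exception on eight nodes. Adding any edge to $K_{4,4}$ changes one Laplacian eigenvalue from $4$ to $6$, and the entropy falls from $2.75$ bits to about $2.7489$ bits. This leads to the second question.

**RQ2:** *How large a budget guarantees that MaxEntropy can improve on its input?*

The bounds on the entropy gap in [2] do not settle either question. In a graph with $n$ nodes and $m$ edges, the increments whose signs matter are of order $1/(mn)$.

### B. Contributions

We express the entropy increment as a comparison of two logarithmic averages. One is taken over the spectrum of the graph, and the other is seen from the new edges. We estimate both to second order.

- **Density threshold:** Every trap has average degree at least $(1-o(1))\sqrt{n/2}$ (Theorem 1). An explicit infinite family comes within a factor $2+o(1)$ of this bound (Theorem 3).
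- **Escape budget:** We bound the number of edges needed to leave a trap in terms of its density (Theorem 2). The bound is asymptotically attained by balanced complete multipartite graphs with a fixed number of parts, and by a family of vanishing density.
- **Network design:** For large $n$, greedy edge addition with the exact entropy makes strict progress below the lower threshold. The spectral polarization of [2] can be improved by one edge in every non-complete graph with at least one edge.

**Roadmap:** Section II reviews related work, and Section III gives the definitions. Section IV presents the bounds and examples. Section V applies them to network design, and Section VI concludes. The remaining proofs are in the appendices.

## II. Related Work

### A. Entropy under Edge Addition

Passerini and Severini [3] proved that adding an edge to a graph with $m$ edges preserves at least a fraction $m/(m+1)$ of its entropy. They asked whether the entropy always increases. Dairyko et al. [4] answered negatively by joining the two hubs of $K_{2,n-2}$. Their example exhibits one bad edge, whereas our question concerns all missing edges at once.

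Minello et al. [5] studied greedy growth experimentally and found that the best edge depends on distances as well as degrees. Liu et al. [2] list monotonicity among their directions for future work. To our knowledge, traps and their escape budgets have not been studied.

### B. Spectral Tools and Graph Constructions

Bounding a quadratic form of a matrix function by its moments is classical [6]. Lemma 1(b) below is an instance of the known link between operator monotonicity and submodularity of trace functions [7].

Our sparse traps are built from the distance-regular graphs of de Caen, Mathon, and Moorhouse [8]. Eberhard, Taranchuk, and Timmons [9] previously used these graphs to construct triangle-free graphs of diameter two with bounded codegrees, including regular ones. Our extension is related, but it is designed to give every non-adjacent pair at least two common neighbors.

## III. Preliminaries

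Throughout, $G=(V,E)$ is a simple non-complete graph with $n$ nodes and $m\ge1$ edges. Its degrees are $d_u$, its minimum degree is $\delta$, and its average degree is $d=2m/n$. The Laplacian $L=D-A$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_n\le n$. We write $J$ for the all-ones matrix and $c_{uv}=(A^2)_{uv}$ for the number of common neighbors. We use natural logarithms and put $f(x)=x\ln x$.

**Definition 1 (von Neumann graph entropy).** The entropy of $G$ is
$$\mathcal H_{\rm vn}(G)=-\sum_i f\Big(\frac{\lambda_i}{2m}\Big)=\ln(2m)-\ell,\qquad\text{where } \ell=\frac1{2m}\sum_i f(\lambda_i).$$

**Definition 2 (Escape budget and trap).** The escape budget $\kappa(G)$ is the least size of a set $S$ of non-edges with $\mathcal H_{\rm vn}(G+S)>\mathcal H_{\rm vn}(G)$. The graph is a *trap* if $\kappa(G)>1$.

**Definition 3 (Insertion cost).** For a non-edge $e=uv$, let $b_e=(\mathbf 1_u-\mathbf 1_v)/\sqrt2$. A set $S$ of $k\geq1$ non-edges has Laplacian $L_S=2\sum_{e\in S}b_eb_e^\top$ and insertion cost
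$$\Phi_S=\frac1k\sum_{e\in S}\int_0^1 b_e^\top\ln(L+sL_S)\,b_e\,\mathrm ds .$$
We write $\Phi_e$ when $S=\{e\}$.

Here $b^\top\ln(M)b$ is the mean of $\ln x$ under the *spectral measure* of $M$ at the unit vector $b$. This measure weights each eigenvalue by the squared projection of $b$ on its eigenspace. In Definition 3 it has no mass at zero when $s>0$.

For positive semidefinite $M$, the value $b^\top\ln(M)b$ does not decrease under either of the following operations:

- **(Monotonicity)** increasing $M$ in the semidefinite order;
- **(Compression)** passing to a principal submatrix whose index set contains the support of $b$.

Both follow from $\ln x=\int_0^\infty(\frac1{1+t}-\frac1{x+t})\,\mathrm dt$ and $b^\top(M+tI)^{-1}b=\max_x\{2x^\top b-x^\top(M+tI)x\}$. We also use the expansion
$$\ln(1+y)=y-\frac{y^2}2+\frac{y^3}3-R(y),\qquad R(y)=\int_0^y\frac{t^3\,\mathrm dt}{1+t}\ge0\quad(y>-1).\tag{1}$$

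## IV. Escape Budget Analysis

In Theorems 1 and 2 and Corollary 1, the error terms refer to $n\to\infty$ and are uniform over all traps of order $n$.

### A. Lower Bound on the Density of Traps

**Theorem 1 (Sparse graphs are not traps).** *Every trap satisfies $d\ge(1-o(1))\sqrt{n/2}$.*

The proof uses three tools: a formula for the increment, a lower bound on $\ell$, and random matchings.

**Lemma 1 (Entropy increment).** *Let $S$ be a set of $k\ge1$ non-edges, and let $\epsilon(x)=\int_0^1\ln(1+sx)\,\mathrm ds$.*

*(a) $\mathcal H_{\rm vn}(G+S)-\mathcal H_{\rm vn}(G)=\frac{k}{m+k}\big(\ell-\Phi_S+\epsilon(k/m)\big)$.*

*(b) The entropy strictly falls if $k\le2m\min_e(\Phi_e-\ell)$, where $e$ ranges over the non-edges.*

*(c) If $S$ is a matching, then $\Phi_S\le\ln\big(1+\frac1k\sum_{uv\in S}\frac{d_u+d_v}2\big)$.*

*Proof.* Integrating the derivative of $\operatorname{tr}f(L+sL_S)$ gives $\operatorname{tr}f(L+L_S)=2m\ell+2k+2k\Phi_S$. Since $\epsilon(x)=(1+1/x)\ln(1+x)-1$, this gives (a).

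Monotonicity gives $\Phi_S\ge\min_e\Phi_e$, so (b) follows from $\epsilon(x)<x/2$.

For a matching, $b_e^\top(L+sL_S)b_e=(d_u+d_v)/2+2s$, so (c) follows from Jensen's inequality. ∎

Note that $\epsilon(x)>0$, and that $\epsilon(x)\sim x/2$ as $x\downarrow0$. In particular, every non-edge of a trap has $\Phi_e>\ell$.

**Lemma 2 (Lower bound on $\ell$).** *Let $g(x)=\ln x+\frac1{2x}$. If $G$ has no isolated node, then*
$$\ell\ge g(d)+\frac1{3n}>\ln\Big(d+\frac12\Big).$$

*Proof.* For $t>0$ let $B_t=(D+tI)^{-1/2}A(D+tI)^{-1/2}$. Since $\operatorname{tr}L=\operatorname{tr}D$, direct integration gives
$$\sum_i f(\lambda_i)-\sum_u f(d_u)=-\int_0^\infty\ln\det(I-B_t)\,\mathrm dt .$$
The eigenvalues of $B_t$ lie in $(-1,1)$. The Rayleigh quotient at $(D+tI)^{1/2}\mathbf 1$ shows that the largest is at least $d/(d+t)$. Also $\operatorname{tr}B_t=0$ and $\operatorname{tr}B_t^3\ge0$. Hence (1) gives
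$$-\ln\det(I-B_t)\ge\sum_{uv\in E}\frac1{(d_u+t)(d_v+t)}+\sum_{j\ge4}\frac1j\Big(\frac d{d+t}\Big)^j .$$
Each term of the first sum integrates to at least $2/(d_u+d_v)$, and the second sum integrates to $d/3$. Therefore
$$\ell\ge\frac1m\sum_{uv\in E}\Big(\ln\sqrt{d_ud_v}+\frac1{d_u+d_v}\Big)+\frac1{3n}.$$

Let $a\ge h\ge1$ be the geometric and harmonic means of $d_u$ and $d_v$. The summand is $\ln a+h/(2a^2)$. It increases in $a$ for $a\ge h$, so it is at least $g(h)$. The average of $1/h$ over the edges is $1/d$, and $x\mapsto g(1/x)$ is convex. Jensen's inequality completes the proof. ∎

A trap has no isolated node. Otherwise, let $d'\ge1$ be the average degree of the non-isolated nodes, and join an isolated node to one of them with degree at most $d'$. This edge has $\Phi_e\le\ln(1+d'/2)<\ell$, a contradiction. Lemmas 1(c) and 2 now give
$$d_u+d_v>2d-1\quad\text{for every non-edge $uv$ of a trap.}\tag{2}$$

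**Lemma 3 (Uniform random matchings).** *Suppose that a graph with $M$ edges has a proper edge coloring with $r$ colors, and let $1\le k\le M/r$. There is a random matching of size $k$ that contains each edge with the same probability. It is a uniform $k$-subset of a random matching of size at least $\lfloor M/r\rfloor$.*

*Proof.* We use the standard equalization argument. If two color classes differ in size by at least two, swap their colors on a path component of their union in which the larger class has an extra edge. Eventually all classes have size at least $\lfloor M/r\rfloor$. Choose a class with probability proportional to its size, and then a uniform $k$-subset of it. ∎

We next show that a sparse trap is almost regular.

**Lemma 4.** *Along any sequence of traps with $d=o(n)$, eventually $\delta\ge2$ and $d<\delta+1/2$.*

*Proof.* Put $z=\delta+1$. Let $u$ have degree $\delta$, and let $\delta+j$ be the least degree of a non-neighbor of $u$. Then $d\ge\delta+j(1-z/n)$, while (2) gives $2d<2\delta+j+1$. Hence $j\le1$ and $d<z$.

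Suppose that $d\ge z-1/2$. By (2), the nodes of degree $\delta$ form a clique, so there are at most $z$ of them. Thus $d\ge z-z/n$ and $\sum_x(d_x-z)_+<z$. All degrees are therefore below $2z$, and all but at most $2z$ nodes have degree $z$.

At most $2z^2$ paths of length two start at $u$. So some non-neighbor $v$ of degree $z$ has $c_{uv}=o(z)$. For $e=uv$, the spectral measure of $L+sL_e$ at $b_e$ lies in $[0,4z]$ and has mean $z-1/2+2s$. Its variance is at least $\|Ab_e\|^2=z-1/2-c_{uv}\ge z/2$. The strong concavity of $\ln$ on $(0,4z]$ gives
$$\Phi_e\le\ln(z+1/2)-\frac1{64z}.$$
But $\ell\ge\ln(z+1/2)-O(1/n)$ by Lemma 2, a contradiction. Thus $d<\delta+1/2$.

If $\delta=1$, more than half of the nodes have degree one, so two of them form a non-edge $e$. Then $\Phi_e\le\ln2$. However, $\operatorname{rank}L\le m$ gives $\mathcal H_{\rm vn}(G)\le\ln m$, that is, $\ell\ge\ln2$. This is again a contradiction. ∎

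The next estimate is the source of the threshold.

**Lemma 5.** *Along any sequence of traps with $d=o(n)$, we have $d\to\infty$. Moreover, for any positive integers $k=o(n)$ there are matchings $S$ of $k$ non-edges with*
$$\Phi_S-\ell\le\frac{1+o(1)}{2n}-\frac{1-o(1)}{4d^2}.$$

*Proof.* By Lemma 4, $z=\delta+1\ge3$ and $\theta=d-\delta<1/2$. Let $U$ be the set of nodes of degree $\delta$, and let $T$ be the set of nodes of degree at most $z$. Put $\nu=|U|-z$, so that $\nu\ge(1-\theta)n-z$.

Let $B$ be the adjacency matrix of $G[T]$. For $u\in U$, let $h_u$ and $h'_u$ count its neighbors outside $T$ and outside $U$, respectively. Since $\sum_x(d_x-\delta)=n\theta$,
$$\sum_{u\in U}h_u\le\frac{z+1}2\,n\theta,\qquad\sum_{u\in U}h'_u\le zn\theta .$$

First, we choose the matching. Each node of $U$ has between $\nu$ and $|U|-1$ non-neighbors in $U$. By Vizing's theorem, Lemma 3 applies to the complement of $G[U]$ with $M/r\ge\nu/2$. Let $S$ be the resulting random matching, and let $e=uv$ be a uniform edge of $S$, randomly oriented. Each ordered pair has probability at most $1/(|U|\nu)$. Hence
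$$\mathbb Eh_u\le\frac{(z+1)n\theta}{2\nu},\qquad\mathbb Eh'_u\le\frac{zn\theta}\nu,\qquad\mathbb E(B^j)_{uv}\le\frac{z^j}\nu.\tag{3}$$

Put $w=Bb_e$. Then $w\perp b_e$ and $\|w\|^2=\delta-\alpha$, where $\alpha=(h_u+h_v)/2+(B^2)_{uv}$. Given $e$ and the larger matching in Lemma 3, each other edge of that matching lies in $S$ with probability $o(1)$. The Laplacian of a matching has norm $2$, so $\mathbb E\,w^\top L_Sw=o(z)$.

Second, we bound the cost for fixed $S$ and $e$. Take $s$ uniform in $[0,1]$, and draw $\xi$ from the spectral measure at $b_e$ of the principal submatrix of $L+sL_S-zI$ on $T$. This matrix sends $b_e$ to $(2s-1)b_e-w$. Writing $\langle\cdot\rangle$ for the mean over $s$ and $\xi$, we obtain $\langle\xi\rangle=0$, $\langle\xi^2\rangle=z-\frac23-\alpha$, and
$$\begin{aligned}\langle\xi^3\rangle&=-\sum_{x\in U}w_x^2-b_e^\top B^3b_e+\tfrac12w^\top L_Sw\\
&\le-\delta+\tfrac12(h'_u+h'_v)+(B^2)_{uv}+(B^3)_{uv}+\tfrac12w^\top L_Sw .\end{aligned}$$

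We have $R(y)\ge R(|y|)\ge y^4/(4+4|y|)$. The function $R(\sqrt x)$ is convex, since its derivative is $x/(2+2\sqrt x)$. Also $\langle\xi^2\rangle\le z$. Thus, for any $0\le\gamma\le1/(4+4z^{-1/2})$, compression and (1) bound the integral for $e$ in Definition 3 by
$$\ln z-\frac{\langle\xi^2\rangle}{2z^2}+\frac{\langle\xi^3\rangle}{3z^3}-\gamma\frac{\langle\xi^2\rangle^2}{z^4}.$$
Use $\langle\xi^2\rangle^2\ge(z-\frac23)^2-2z\alpha$ and average with (3). This gives
$$\mathbb E\Phi_S\le\ln z-\frac1{2z}+\frac1{3z^3}-\gamma\frac{(z-2/3)^2}{z^4}+\frac{n\theta\eta}{2\nu z}+\frac{5/6+1/z}\nu+o(z^{-2}),$$
where $\eta=\frac{z+1}{2z}+\frac{2\gamma(z+1)}{z^2}+\frac2{3z}$.

Third, we compare this with $\ell$. The function $g$ is concave on $[1,\infty)$. Since $\delta\ge2$,
$$g(\delta+\tfrac12)-g(\delta)\ge\frac1{2\delta+1}-\frac1{8\delta^2}\ge\frac1{2z}.$$
Hence $g(d)\ge g(\delta)+\theta/z$. Furthermore, $g(\delta)=\ln z+\sum_{j\ge1}(\frac12-\frac1j)z^{-j}$. Lemma 2 now yields
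$$\mathbb E\Phi_S-\ell\le-\Delta+\frac\theta z\Big(\frac{n\eta}{2\nu}-1\Big)+\frac{5/6+1/z}\nu-\frac1{3n}+o(z^{-2}),\tag{4}$$
where $\Delta=\gamma\frac{(z-2/3)^2}{z^4}-\frac1{6z^3}+\frac1{4z^4}$.

Finally, we apply (4) twice. Take $k=1$ and $\gamma=1/8$. For $z\ge3$ we have $\eta\le1$ and
$$\Delta=\frac{z^2-8z/3+22/9}{8z^4}\ge\frac1{24z^2}.$$
Since $\nu\ge n/2-z$, the second and third terms of (4) are at most $O(1/n)$. The left side is positive for a trap. Thus $n=O(z^2)$, and so $z\sim d\to\infty$.

Now take any $k=o(n)$ and $\gamma=1/(4+4z^{-1/2})$. Then $\Delta\sim1/(4d^2)$ and $\eta\to1/2$. The second term of (4) is eventually at most $-\theta/(3z)$. It absorbs the term $O(\theta/n)$ arising from $1/\nu\le(1+2\theta+o(1))/n$. The claimed bound holds for $\mathbb E\Phi_S$, and hence for some $S$. ∎

*Proof of Theorem 1.* Otherwise there are $\varepsilon>0$ and a sequence of traps with $n\to\infty$ and $d^2\le(1/2-\varepsilon)n$. Lemma 5 with $k=1$ then gives a non-edge with $\Phi_e<\ell$, a contradiction. ∎

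### B. Sharp Bounds on the Escape Budget

For $0<p<1$, put $p_*=\min\{p,1-p\}$ and
$$\Psi(p)=1+\frac{1-p_*}{p_*}\ln(1-p_*)=\sum_{j\ge1}\frac{p_*^j}{j(j+1)}.$$

**Theorem 2 (Upper bound on the escape budget).** *Every trap satisfies $\kappa(G)\le n\Psi(d/n)+o(d)$.*

The proof is in Appendix A. It shows that the new edges can be chosen to form a matching.

**Corollary 1.** *Every trap satisfies $\kappa(G)\le(2-2\ln2+o(1))\min\{d,n/2\}$.*

*Proof.* The ratio $\Psi(p)/p_*$ increases with $p_*$ and equals $2-2\ln2$ at $p_*=1/2$. ∎

### C. Escape Budget of Various Types of Graphs

The next theorem shows that the order $\sqrt n$ in Theorem 1 is optimal. It is proved in Appendix B.

**Theorem 3 (Traps at the threshold).** *For every sufficiently large power $N$ of $4$ and every integer $t\ge1$, there is a regular graph $G_{N,t}$ with*
$$n=\frac{t(N^2+3N+8)}2,\qquad d=t(N+2),$$
*whose entropy strictly falls whenever between $1$ and $d/13$ edges are added. For $t=1$ we have $d\sim\sqrt{2n}$.*

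Thus the escape budget is $1$ below average degree $(1-o(1))\sqrt{n/2}$, but it can be of order $\sqrt n$ at about twice that degree.

Table I, proved in Appendix C, lists further examples. The first row attains Corollary 1, and the first three rows attain Theorem 2.

**Table I. Escape budget of specific graphs.**

| Graph | Degree $d$ | Escape budget $\kappa$ |
|---|---|---|
| $K_{n/2,n/2}$ | $n/2$ | $\sim(1-\ln2)n$ |
| Complete $r$-partite, equal parts, fixed $r\ge2$ | $(1-1/r)n$ | $\sim\Psi(1/r)n$ |
| Point graph of a generalized quadrangle of order $(s,s^2)$, $s\to\infty$ | $\sim n^{3/4}$ | $\sim d/2$ |
| $G_{N,1}$, $N\to\infty$ | $\sim\sqrt{2n}$ | $\Theta(\sqrt n)$ |

For large order, these graphs are strict local maxima under edge deletion as well. Indeed, let $G$ be $d$-regular with $d\ge2$ and $n\ge4$. In $G-e$ the deleted edge has $\Phi_e\le\ln d$, while Lemma 2 gives $\ell(G-e)>\ln(d-2/n+1/2)\ge\ln d$. So restoring $e$ raises the entropy.

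## V. Applications to Network Design

**Corollary 2.** *Fix $\varepsilon>0$, let $n$ be sufficiently large, and suppose that $m+k\le(8^{-1/2}-\varepsilon)n^{3/2}$. Then every optimal solution of MaxEntropy adds exactly $k$ edges. Moreover, greedy addition with the exact entropy makes strict progress in each of its $k$ steps.*

*Proof.* By Theorem 1, no graph on $n$ nodes with at most $m+k$ edges is a trap. ∎

By Theorem 3, both conclusions can fail with $(2^{-1/2}+o(1))n^{3/2}$ edges.

Liu et al. [2] also propose minimizing the spectral polarization $P(G)=\operatorname{tr}L^2/(2m)^2-1/n$. This objective never stalls.

**Proposition 1.** *Every non-complete graph with at least one edge has a non-edge $e$ with $P(G+e)<P(G)$.*

*Proof.* Let $q=n-1-d$. Node $u$ lies in $n-1-d_u$ non-edges, so a uniform non-edge $uv$ satisfies
$$\mathbb E\,\frac{d_u+d_v}2=d-\frac1{nq}\sum_x(d_x-d)^2.\tag{5}$$
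Choose a non-edge with $d_u+d_v\le2d$. As in [4], adding it raises $\operatorname{tr}L^2=\sum_xd_x^2+2m$ by $2(d_u+d_v)+4$. This is at most $4(d+1)\le(2/m)\operatorname{tr}L^2$. The claim follows from $1+2/m<(1+1/m)^2$. ∎

## VI. Conclusions and Future Work

The von Neumann graph entropy has local maxima other than the complete graph, and the sparsest have on the order of $n^{3/2}$ edges. A budget of $(1-\ln2+o(1))n$ edges always suffices to leave one, and this is optimal for even $n$.

Three questions remain. First, the lower limit of $d/\sqrt n$ over traps lies between $1/\sqrt2$ and $\sqrt2$, but we do not know its value. Second, we do not know whether Theorem 2 is attained at every density. Last, our results concern arbitrary inputs. They do not say whether greedy growth from a single edge ever enters a trap.

## Appendix A: Proof of Theorem 2

By passing to subsequences, it suffices to treat sequences of traps in which $n\to\infty$ and $p=d/n$ converges. Fix a small $\varepsilon>0$. In each case below $k/m\to0$. By Lemma 1(a), it is enough to find $k$ non-edges with $2m(\Phi_S-\ell)\le(1-\Omega(1))k$.

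Write $q=n-1-d$ and $q_u=n-1-d_u$. By (2), every non-edge satisfies $q_u+q_v<2q+1$.

### A. The Cases $p\to0$ and $p\to1$

If $p\to0$, then $n\Psi(p)\sim d/2$. Take $k=\lceil(1/2+\varepsilon)d\rceil$. Lemma 5 gives $d\to\infty$ and $2m(\Phi_S-\ell)\le(1/2+o(1))d$, as required.

If $p\to1$, color the edges of the complement greedily with $\max(q_u+q_v-1)<2q$ colors. The complement has $nq/2$ edges, so Lemma 3 applies with $k=\lceil\varepsilon n\rceil$. Lemma 1(c) and (5) give $\mathbb E\Phi_S\le\ln(d+1)$. Since $\mathcal H_{\rm vn}(G)\le\ln(n-1)$, we have $\ell\ge\ln d+1/n$. Thus $2m(\mathbb E\Phi_S-\ell)\le n-d=o(n)$.

### B. Limits in $(0,1)$

Put $x_u=d_u/d-1$ and $\tau=\sum_ux_u^2$. By (2) and (5), $d^2\tau<nq/2$, so $\tau=O(1)$.

If $q_u=q+1+j$ with $j>0$, then more than $q$ nodes $v$ have $q_v<q-j$. Hence $qj^2\le d^2\tau$ and $j<\sqrt n$. The complement therefore has maximum degree $(1+o(1))q$. By Vizing's theorem, Lemma 3 gives a random matching $S$ of size $k=\lceil(\Psi(p)+\varepsilon)n\rceil<n/3$.

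First, we reduce the cost to a sum over the spectrum. Let $Y=L/d-I$, with eigenvalues $y_i=\lambda_i/d-1$. Take the first eigenvector to be constant, and write $\sum'$ for sums over $i\ge2$. Expanding $Y=\operatorname{diag}(x_u)-A/d$ gives
$${\sum}'y_i=1,\qquad{\sum}'y_i^2=\tau+\frac nd-1,\qquad{\sum}'y_i^3\le1+\sum_ux_u^3+\frac{3\tau}d.\tag{6}$$

Let $\psi(y)=y-\ln(1+y)$. Define $\chi\ge0$ by $\chi^2=\psi$ for $y\ge0$ and $\chi^2=y^2/2-y^3/3$ for $-1\le y<0$. Then $\chi^2\le\min\{\psi,y^2\}$, and $\chi$ is Lipschitz on bounded intervals.

A Lipschitz function of symmetric matrices is Lipschitz in the Frobenius norm, as one sees by expanding in the two eigenbases. Hence
$$\|\chi(Y+sL_S/d)-\chi(Y)\|_F=O(\sqrt k/d).$$
The vectors $b_e$ with $e\in S$ are orthonormal. With $Z=\frac1k\sum_{e\in S}\|\chi(Y)b_e\|^2$, it follows that
$$\frac1k\sum_{e\in S}b_e^\top\psi(Y+sL_S/d)\,b_e\ge Z-O(\sqrt Z/d).$$

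A uniform non-edge has $\mathbb E\,b_eb_e^\top=(nI-J-L)/(nq)$. Thus $n\mathbb EZ=\sum'w_i\chi(y_i)^2=O(1)$, where $w_i=(n-\lambda_i)/q\ge1-dy_i/q$. Using (5) for the linear term of $\ln(1+y)=y-\psi(y)$, we get
$$n(\mathbb E\Phi_S-\ln d)\le\frac nd-\frac{d\tau}q-{\sum}'w_i\chi(y_i)^2+o(1).$$
On the other hand, (6) gives
$$n(\ell-\ln d)={\sum}'f(1+y_i)=\tau+\frac nd-{\sum}'(1+y_i)\psi(y_i),$$
where the last summand is zero if $y_i=-1$.

Define $\phi(y)=y/2$ for $y\le0$, and $\phi(y)=\psi(y)/y=1-\int_0^1\frac{\mathrm ds}{1+sy}$ for $y>0$. This function is increasing, concave, and less than $1$, with slope at most $1/2$. For every $i\ge2$,
$$(1+y_i)\psi(y_i)-w_i\chi(y_i)^2\le(1+d/q)\,y_i^2\phi(y_i).$$
For $y_i\ge0$ this follows from the bound on $w_i$. For $y_i<0$ it also uses $(1+y)\psi(y)\le y^2/2+y^3/6$, which follows from the power series. Therefore
$$n(\mathbb E\Phi_S-\ell)\le\frac{n-1}q\Big({\sum}'y_i^2\phi(y_i)-\tau\Big)+o(1).\tag{7}$$

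Second, we bound this sum. Put $y_0=p_*/(1-p_*)\le1$, so that $\phi(y_0)=\Psi(p)$. We claim that
$${\sum}'y_i^2\phi(y_i)-\tau\le(n/d-1)\Psi(p)+o(1).\tag{8}$$
If $p\ge1/2$, then $\lambda_i\le n$ gives $y_i\le y_0$, and (8) follows from (6).

If $p<1/2$, let $\Lambda$ be the tangent line of $\phi$ at $y_0$, and put $h(y)=y^2(\Lambda(y)-\phi(y))\ge0$. Since $(n/d-1)y_0=1$, relation (6) bounds the left side of (8) by
$$(n/d-1)\Psi(p)+\sum_ux_u^2(\Lambda(x_u)-1)-{\sum}'h(y_i)+o(1).$$
Let $W=\{u:\Lambda(x_u)>1\}$. Since $\Lambda(1)\le1/2$, each $u\in W$ has $x_u>1$, so $|W|\le\tau=O(1)$. The spectral measure of $Y$ at $\mathbf 1_u$ has mean $x_u$ and variance $d_u/d^2=o(1)$. The constant eigenvector contributes mass $1/n$ to it. As $h$ is nonnegative and uniformly Lipschitz on $[-1,n/d]$,
$${\sum}'h(y_i)\ge\sum_{u\in W}h(x_u)-o(1)\ge\sum_{u\in W}x_u^2(\Lambda(x_u)-1)-o(1).$$
This proves (8).

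Multiplying (7) by $d$ now gives $2m(\mathbb E\Phi_S-\ell)\le n\Psi(p)+o(n)$. Hence some choice of $S$ raises the entropy. ∎

## Appendix B: Proof of Theorem 3

### A. An Expansion for Regular Graphs

**Lemma 6.** *Let $G$ be $d$-regular. Suppose that $A$ has norm at most $\rho d$ on $\mathbf 1^\perp$, where $d^{-1/2}\le\rho\le1/4$. For a non-edge $e=uv$, put $\mu_j=b_e^\top A^jb_e$. Then, with absolute implied constants,*
$$\Phi_e=g(d)+\frac{c_{uv}}{2d^2}-\frac{\mu_3}{3d^3}-\frac{\mu_4}{4d^4}+O\Big(\frac{\rho^3}d+\frac{c_{uv}}{d^3}\Big),$$
$$\ell=g(d)+\frac1{3n}+\frac{\operatorname{tr}A^3}{6nd^3}+\frac{\operatorname{tr}A^4-d^4}{12nd^4}+O\Big(\frac{\rho^3}d\Big).$$

*Proof.* We have $\mu_1=0$, $\mu_2=d-c_{uv}$, and $|\mu_j|\le(\rho d)^{j-2}d$ for $j\ge2$. Let $m_j=b_e^\top(A-ab_eb_e^\top)^jb_e$. Then $\Phi_e-\ln d$ is the average of $-\sum_{j\ge1}m_j/(jd^j)$ over $a\in[0,2]$. Direct multiplication gives
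$$m_1=-a,\quad m_2=\mu_2+a^2,\quad m_3=\mu_3-2a\mu_2-a^3,\quad m_4=\mu_4-2a\mu_3+3a^2\mu_2+a^4 .$$
For $j\ge5$ we have $|m_j|\le(2\rho d)^{j-2}m_2$. Averaging gives the first formula, because the terms $-2/(3d^2)$ from $m_2$ and $2/(3d^2)$ from $m_3$ cancel.

For the second formula, use
$$\ell-\ln d=\frac1n\sum_{j\ge2}\frac{\operatorname{tr}A^j}{j(j-1)d^j}.$$
The eigenvalue $d$ contributes $1/(3n)$ to the terms with $j\ge4$. The other eigenvalues contribute $O(\rho^3/d)$ to the terms with $j\ge5$. ∎

### B. The Construction

For every power $N$ of $4$, the construction of [8] gives a triangle-free graph with the following properties; see also [10].

- Its nodes form $N$ independent sets $F_0,\dots,F_{N-1}$ of size $N/2$, called fibers.
- Any two fibers are joined by a perfect matching.
- Non-adjacent nodes in different fibers have exactly two common neighbors.

We extend it to a graph $G_{N,1}$ with five classes of nodes.

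1. $V_1=F_1\cup\dots\cup F_{N-1}$.
2. $V_2$ consists of $F_0$ and one twin of each node of $F_0$. Twins have the same neighbors.
3. $V_3$ consists of three new nodes, each joined to all of $V_2$.
4. $V_4$ consists of two new nodes, each joined to all of $V_3$.
5. $V_5$ consists of new nodes $w_1,\dots,w_{N-1}$. The node $w_i$ is joined to all of $V_4\cup F_i\cup F_{i+1}$, with indices cyclic in $\{1,\dots,N-1\}$.

The graph has $(N^2+3N+8)/2$ nodes, and every node has degree $N+2$. Each triangle consists of some $w_i$ and an edge between $F_i$ and $F_{i+1}$. Hence $(A^3)_{xx}=N$ on $V_5$ and $(A^3)_{xx}\le4$ elsewhere.

Adjacent nodes have at most one common neighbor. Table II lists the counts for distinct non-adjacent nodes, all of which are at least two.

**Table II. Common neighbors of non-adjacent nodes in $G_{N,1}$. A dash means that all pairs are adjacent.**

| | $V_1$ | $V_2$ | $V_3$ | $V_4$ | $V_5$ |
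|---|---|---|---|---|---|
| $V_1$ | 2, 3, or 4 | 2 | 2 | 2 | 2 |
| $V_2$ | | 3 (twins: $N+2$) | – | 3 | 2 |
| $V_3$ | | | $N+2$ | – | 2 |
| $V_4$ | | | | $N+2$ | – |
| $V_5$ | | | | | 2 (consecutive: $N/2+2$) |

Within $V_1$, the count exceeds two only for nodes that lie in consecutive fibers or share a neighbor in $F_0$. Consequently
$$A^2=2J+NK+Q.\tag{9}$$
Here $K_{uv}=1$ if $u$ and $v$ are equal or twins, $K_{uv}=1/2$ for consecutive nodes of $V_5$, and $K_{uv}=0$ otherwise. The symmetric matrix $Q$ has bounded entries and $O(N)$ nonzero entries in each row. Row sums in (9) show that $A$ has norm $O(\sqrt N)$ on $\mathbf 1^\perp$.

Define $G_{N,t}$ by replacing each node with $t$ pairwise non-adjacent twins. Its adjacency matrix is $A\otimes J_t$, so Lemma 6 applies with $\rho=O(N^{-1/2})$.

### C. Comparison of the Costs

In this subsection $A$ denotes the adjacency matrix of $G_{N,1}$, and $o(1)$ refers to $N\to\infty$, uniformly in $t$. Passing from $G_{N,1}$ to $G_{N,t}$ divides each explicit term after $g(d)$ in Lemma 6 by $t$.

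In $G_{N,1}$ we have $\operatorname{tr}A^3=O(N^2)$. By (9), also $\operatorname{tr}A^4-d^4\le\|NK+Q\|_F^2=(1+o(1))nN^2$. Hence in $G_{N,t}$,
$$\ell\le g(d)+\frac{2/3+1/12+o(1)}{tN^2}.\tag{10}$$

Let a non-edge $e$ join copies of $u$ and $v$, possibly with $u=v$. If $K_{uv}>0$, its ends have at least $tN/2$ common neighbors. Lemma 6 and (10) then give $\Phi_e-\ell\ge(1/4-o(1))/d$.

Suppose that $K_{uv}=0$. In $G_{N,1}$ we have $2\le c_{uv}\le4$. Each neighbor of $u$ that is not adjacent to $v$ shares at least two neighbors with $v$. Thus $(A^3)_{uv}\ge2N-4$, and
$$\mu_3\le\frac{(A^3)_{uu}+(A^3)_{vv}}2-2N+4 .$$
Since $K$ has nonnegative entries, (9) gives
$$\mu_4=\|A^2b_{uv}\|^2\le N^2\Big(\frac{\|K\mathbf 1_u\|^2+\|K\mathbf 1_v\|^2}2+o(1)\Big).$$
On $V_1,\dots,V_5$, the quantity $(A^3)_{xx}/(3N)+\|K\mathbf 1_x\|^2/4$ tends to $\frac14,\frac12,\frac34,\frac12,\frac{17}{24}$, respectively. Each limit is at most $3/4$. Therefore, in $G_{N,t}$,
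$$\Phi_e\ge g(d)+\frac{1+2/3-3/4-o(1)}{tN^2}.$$

Comparing with (10), every non-edge has $\Phi_e-\ell\ge(1/6-o(1))/(tN^2)$. Thus $2m\min_e(\Phi_e-\ell)\ge(1/12-o(1))d$, and Lemma 1(b) completes the proof. ∎

## Appendix C: Proof of Table I

All upper bounds follow from Theorem 2. The lower bound in the last row is Theorem 3.

### A. Complete Multipartite Graphs

With $r$ equal parts, the nonzero Laplacian eigenvalues are $n$, with multiplicity $r-1$, and $d$. Hence $\ell=\ln d+\frac{r-1}d\ln\frac r{r-1}$. Every non-edge satisfies $Lb_e=db_e$, so
$$\Phi_e=\int_0^1\ln(d+2s)\,\mathrm ds\ge\ln d+\frac1d-\frac2{3d^2}.$$
Lemma 1(b) gives $\kappa>n\Psi(1/r)-4/3$. The first row is the case $r=2$.

### B. Generalized Quadrangles

For each prime power $s$, there is a generalized quadrangle of order $(s,s^2)$ [11]. Its point graph is strongly regular with $n=(s+1)(s^3+1)$ and $d=s(s^2+1)$. Adjacent nodes have $s-1$ common neighbors, and non-adjacent nodes have $s^2+1$. The nontrivial adjacency eigenvalues are $s-1$ and $-s^2-1$.

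Apply Lemma 6 with $\rho=1/s$. Strong regularity gives $\mu_3=(s-s^2-2)(d-s^2-1)\sim-s^5$. The term with $\mu_4$, both trace terms, and the errors are $O(s^{-5})$. Thus
$$\Phi_e-\ell=\frac{1/2+1/3-1/3+o(1)}{s^4}\sim\frac1{2n},$$
and Lemma 1(b) gives $\kappa\ge(1/2-o(1))d$. ∎
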